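\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arc}{arc}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Series Composition Theorem for Sectorial Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

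\begin{abstract}
We give a short proof of Ponomarev's bounds on the numerical radius, Crawford number, and phase sector of a product of sectorial matrices with sufficiently small Crawford defects. A vector is passed through the factors and rescaled so that each increment is orthogonal to the current vector. The bounds then follow from the Pythagorean theorem, the Cauchy--Schwarz inequality, and one scalar induction. The argument applies whenever the arctangents of the defect bounds add up to less than $\pi/2$, which the original hypothesis implies. Its error constant has a closed form, never exceeds the original one, and is attained in the bound on the Crawford number.
\end{abstract}

\section{Introduction}

The \emph{compositional} stability analysis of Ponomarev~\cite{ponomarev} carries bounds on matrix phases~\cite{wang} through a block diagram. Its main technical result is the rule for series connections~\cite[Theorem~3]{ponomarev}, recalled below as Theorem~\ref{th:original}. Numerical ranges do not multiply under matrix products~\cite[Sec.~1.7]{horn}, but the rule shows that for sectorial factors they nearly do, provided that a quantity called the \emph{Crawford defect} is small enough. This note gives a simpler proof of that rule.

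\subsection{What Does the Existing Proof Require?}
\label{se:existing}

Let $\B=\A_N\cdots\A_1$ and let $\bx$ be a unit vector. The only earlier proof known to us\footnote{References to the proofs in~\cite{ponomarev} are to the version of June 2026. A later revision states the theorem in the same form; we have not compared its appendices.} \cite[Appendix~C]{ponomarev} compares $\bx^*\B\bx$ with the product of the numbers $\bx^*\A_k\bx$. All factors are thus evaluated at the same vector, although only the first one receives it as input. The part of the signal that leaves the line of $\bx$ must then be tracked, which takes three estimates per factor:
\begin{enumerate}
\item how much leaves the line, by a lemma on the orthogonal component of $\A_k\bx$;
\item how much returns, by the same lemma for $\A_k^*$;
\item how much the signal grows while off the line, by a bound on $\norm{\A_k}$ derived from an inequality for the numerical range of the inverse.
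\end{enumerate}
These enter a coupled recursion for a scalar and a vector, which is normalized and then majorized by a two-dimensional linear system.

\subsection{Operator Angles}

Following a vector through a product and adding up the angles by which it turns is a classical idea, associated with Krein~\cite{krein} and Gustafson~\cite{gustafson}. It underlies the product rules for scaled relative graphs~\cite{ryu,yang} and for the segmental phase~\cite{chen}. Those rules are expressed in angles that can be wider than the phase sectors in Theorem~\ref{th:original}. For instance, a non-scalar positive definite matrix turns some vectors, while its phase sector is a single point. Numerical ranges of two-factor products are also studied by Drury~\cite{drury}.

\subsection{Proposed Approach}

We borrow the idea of following the vector, and divide each factor by its Rayleigh quotient \emph{at the input it actually receives}. This has two consequences:
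\begin{enumerate}
\item Each factor merely adds a short orthogonal increment to its input, so the length of the signal is bounded in advance.
\item The part of the signal off the line of $\bx$ needs no recursion of its own. By the Pythagorean theorem, it is small whenever the part on the line is large.
\end{enumerate}
Only one scalar remains to be tracked. Of the three estimates in Section~\ref{se:existing}, we keep the first and prove it in a few lines. The adjoint, the matrix norm, and the coupled recursion are not needed, and no result of~\cite{ponomarev} is assumed.

\subsection{Some Comments}

The argument yields a somewhat stronger statement, Theorem~\ref{th:main}. Its sectoriality criterion and its bound on the Crawford number can also be obtained by iterating the two-matrix case of~\cite{ponomarev}. The additional content is that one disk, with the same constant, controls the numerical radius and the phase as well.

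Two further ingredients are familiar from elsewhere. Our Cauchy--Schwarz step is the three-vector inequality behind the triangle inequality for angles; see~\cite{castano}. Making the inner products of consecutive vectors positive is a standard device in the theory of geometric phases, where our phase error would be called, up to sign, the argument of a Bargmann invariant~\cite{rabei}.

\subsection{Structure of the Paper}

Sections~\ref{se:notation}--\ref{se:prelim} set up the problem and recall the theorem. Section~\ref{se:main} states the stronger version, Section~\ref{se:discussion} treats its tightness and the normalized defect, and Section~\ref{se:example} compares the constants numerically. The entire proof is in Appendices~\ref{ap:lemma}--\ref{ap:comparison}.

\section{Notation}
\label{se:notation}

\subsection{Standard Notation}

\begin{itemize}
\item $j$ is the imaginary unit and $\I$ is the identity matrix;
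\item $\norm{\cdot}$ is the Euclidean norm or the induced matrix norm;
\item $(\cdot)^*$ is the conjugate transpose;
\item $\mathcal{K}_\rho=\{\zeta\in\bbC\colon\abs{\zeta-1}\le\rho\}$;
\item sums and products of sets are taken elementwise.
\end{itemize}

\subsection{Phase-Related Notation}

Arguments of nonzero complex numbers are regarded as elements of $\mathbb{T}=\mathbb{R}/(2\pi\mathbb{Z})$, so they add under multiplication. The image of a real interval $[a,b]$ in $\mathbb{T}$ is written $\arc[a,b]$.

\section{Problem Statement}

At a fixed frequency, a series connection of $N$ square MIMO LTI systems is described by
\begin{equation}
\B=\A_N\A_{N-1}\cdots\A_1,\qquad \A_k\in\bbC^{n\times n}.
\end{equation}

\begin{problem}
\label{problem}
From bounds on the numerical ranges of the factors and their inverses, obtain bounds on the numerical ranges of $\B$ and $\B^{-1}$.
\end{problem}

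\section{Preliminaries}
\label{se:prelim}

\subsection{Numerical Range and Crawford Defect}

The \emph{numerical range} of $\A\in\bbC^{n\times n}$ is the compact set
\begin{equation}
\W(\A)=\{\bx^*\A\bx\colon \bx\in\bbC^n,\ \norm{\bx}=1\}.
\end{equation}
The largest and smallest moduli of its points are the \emph{numerical radius} $r(\A)$ and the \emph{Crawford number} $c(\A)$. If $0\notin\W(\A)$, then $\A$ is called \emph{sectorial}, and the arguments of the points of $\W(\A)$ form its \emph{phase sector} $\Phi(\A)\subseteq\mathbb{T}$. Such a matrix has a trivial kernel, and its inverse is sectorial because $(\A\bx)^*\A^{-1}(\A\bx)=(\bx^*\A\bx)^*$.

\begin{definition}[Crawford defect~\cite{ponomarev}]
For a sectorial $\A$,
\begin{equation}
\delta(\A)=\delta(\A^{-1})=\sqrt{\frac{1}{c(\A)c(\A^{-1})}-1}.
\end{equation}
\end{definition}

The radicand is nonnegative, as the computation in Appendix~\ref{ap:lemma} shows.

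\subsection{The Series Composition Theorem}

Ponomarev's answer to Problem~\ref{problem} is the following~\cite[Theorem~3]{ponomarev}.

\begin{theorem}[Series composition]
\label{th:original}
Suppose that $\A_1,\dots,\A_N$ are sectorial and satisfy
\begin{equation}
\label{eq:given}
\begin{aligned}
r(\A_k)&\le\hat r_k, & c(\A_k)&\ge\hat c_k\ge0,\\
\Phi(\A_k)&\subseteq\hat\Phi_k, & \delta(\A_k)&\le\hat\delta_k.
\end{aligned}
\end{equation}
Put
\begin{equation}
\label{eq:d}
\D_k=\begin{bmatrix}1&\hat\delta_k\\ \hat\delta_k&1+\hat\delta_k^2\end{bmatrix},
\quad d=(\D_N\cdots\D_1)_{11}-1.
\end{equation}
If $d<1$, then $\B$ is sectorial and
\begin{subequations}
\label{eq:bounds}
\begin{align}
r(\B)&\le(1+d)\prod_{k=1}^N\hat r_k,\\
c(\B)&\ge(1-d)\prod_{k=1}^N\hat c_k,\\
\Phi(\B)&\subseteq\sum_{k=1}^N\hat\Phi_k+\arc[-\arcsin d,\arcsin d].
\end{align}
\end{subequations}
The same holds for $\B^{-1}$ when $\hat r_k$, $\hat c_k$, $\hat\Phi_k$ are replaced by the corresponding bounds for $\A_k^{-1}$.
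\end{theorem}

Inversion reverses the order of the factors, but this does not change $d$, since each $\D_k$ is symmetric.

\section{Main Results}
\label{se:main}

\subsection{Series Connection}

In place of the matrices $\D_k$, we work with the complex numbers
\begin{equation}
\label{eq:p}
p_0=1,\qquad p_k=(1+j\hat\delta_k)\,p_{k-1}.
\end{equation}

\begin{theorem}[Disk inclusion]
\label{th:main}
Suppose that $\A_1,\dots,\A_N$ are sectorial, satisfy~\eqref{eq:given}, and
\begin{equation}
\label{eq:angle}
\sum_{k=1}^N\arctan\hat\delta_k<\frac{\pi}{2}.
\end{equation}
Then $\rho=1-\re p_N$ lies in $[0,1)$ and
\begin{equation}
\label{eq:inclusion}
\W(\B)\subseteq\W(\A_1)\cdots\W(\A_N)\,\mathcal{K}_\rho.
\end{equation}
Consequently, all conclusions of Theorem~\ref{th:original} hold with $\rho$ in place of $d$.
\end{theorem}

\begin{IEEEproof}
Given in Appendix~\ref{ap:main}.
\end{IEEEproof}

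\subsection{Recovering the Original Constant}

\begin{proposition}
\label{pr:comparison}
Let $\hat\delta_1,\dots,\hat\delta_N\ge0$. Then $\rho\le d$, and $d<1$ implies~\eqref{eq:angle}.
\end{proposition}

\begin{IEEEproof}
Given in Appendix~\ref{ap:comparison}.
\end{IEEEproof}

The bounds~\eqref{eq:bounds} only weaken as their constant increases in $[0,1)$. Hence Theorem~\ref{th:main} and Proposition~\ref{pr:comparison} prove Theorem~\ref{th:original} in full.

\begin{remark}[Two and three factors]
For $N=2$, both constants equal $\hat\delta_1\hat\delta_2$. For $N=3$,
\begin{equation}
\rho=\hat\delta_1\hat\delta_2+\hat\delta_1\hat\delta_3+\hat\delta_2\hat\delta_3,
\qquad d=\rho+\hat\delta_1\hat\delta_2^2\hat\delta_3.
\end{equation}
\end{remark}

\section{Discussion}
\label{se:discussion}

\subsection{Can the Constant Be Reduced Further?}

Take $t_1,\dots,t_N\ge0$ and
\begin{equation}
\A_k=\diag(1+jt_k,\,1-jt_k).
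\end{equation}
The set $\W(\A_k)$ is the segment joining the diagonal entries, and $\A_k^{-1}=\A_k^*/(1+t_k^2)$. Therefore $c(\A_k)=1$ and $\delta(\A_k)=t_k$. Two conclusions follow.
\begin{itemize}
\item If~\eqref{eq:angle} holds, choose $t_k=\hat\delta_k$. Then $\B=\diag(p_N,p_N^*)$ and $c(\B)=1-\rho$. The bound on $c(\B)$ is attained, so the radius in~\eqref{eq:inclusion} cannot be reduced.
\item If~\eqref{eq:angle} fails, choose $t_k\le\hat\delta_k$ with $\sum_k\arctan t_k=\pi/2$. Then $0\in\W(\B)$. Thus no weaker condition on the numbers $\hat\delta_k$ alone guarantees sectoriality.
\end{itemize}
We do not claim that the bounds on $r(\B)$ and $\Phi(\B)$ are optimal.

\subsection{Normalized Crawford Defect}

For a sectorial $\A$, the normalized quantities of~\cite{ponomarev} are
\begin{equation}
c_{\rm n}(\A)=\min_{\bu\ne0}\frac{\abs{\bu^*\A\bu}}{\norm{\bu}\norm{\A\bu}},
\quad
\delta_{\rm n}(\A)=\sqrt{c_{\rm n}(\A)^{-2}-1}.
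\end{equation}
Both are unchanged by inversion of $\A$.

\begin{proposition}
\label{pr:normalized}
Theorems~\ref{th:original} and~\ref{th:main} still hold if the last condition in~\eqref{eq:given} is replaced by $\delta_{\rm n}(\A_k)\le\hat\delta_k$.
\end{proposition}

\begin{IEEEproof}
The defect is used only to obtain~\eqref{eq:growth} in Lemma~\ref{le:step}. In the notation of that lemma,
\begin{equation}
\frac{\norm{\bu}}{\norm{\bv}}
=\frac{\abs{\bu^*\A\bu}}{\norm{\bu}\norm{\A\bu}}\ge c_{\rm n}(\A),
\end{equation}
so~\eqref{eq:growth} also follows from $\delta_{\rm n}(\A)\le\hat\delta$.
\end{IEEEproof}

\begin{remark}[Role of the norm estimate]
For Theorem~\ref{th:original}, this extension is stated in~\cite{ponomarev}, where it is justified by rechecking the lemma on the orthogonal component. For $N\ge3$, however, the proof there also uses $\norm{\A}/c(\A)\le1+\delta(\A)^2$, which fails with $\delta_{\rm n}$. Indeed, $\A=\diag(1,4)$ has $c_{\rm n}(\A)=4/5$, so the two sides would be $4$ and $25/16$. Proposition~\ref{pr:normalized} confirms the statement without that estimate.
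\end{remark}

\section{Example}
\label{se:example}

Consider four sectorial factors with $\hat\delta_k=0.4$. Formula~\eqref{eq:d} gives $d=1.092096$, so Theorem~\ref{th:original} does not apply. On the other hand, $4\arctan0.4<\pi/2$ and $p_4=0.0656+1.344j$. Theorem~\ref{th:main} applies with $\rho=0.9344$: the product is sectorial, and its phase sector extends beyond $\sum_k\hat\Phi_k$ by less than $70^\circ$ on either side.

\section{Conclusions}

Evaluating each factor at its own input reduces the series composition theorem to a scalar induction. For sectorial factors satisfying~\eqref{eq:angle}, the same induction gives the smallest radius in~\eqref{eq:inclusion} that the defect bounds allow. The constant $\rho$ can replace $d$ in the series steps of the algorithm of~\cite{ponomarev} and requires no additional data about the subsystems.

\appendices

\section{A One-Factor Lemma}
\label{ap:lemma}

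The lemma says that a rescaled factor lengthens its input only slightly and changes its inner product with a nearly parallel vector very little. The intermediate bound~\eqref{eq:increment} is the lemma of~\cite[Appendix~A]{ponomarev}, which we reprove on the way.

\begin{lemma}
\label{le:step}
Let $\A$ be sectorial with $\delta(\A)\le\hat\delta$. For $\bu\ne0$, put $z=\bu^*\A\bu/\norm{\bu}^2$ and $\bv=\A\bu/z$. Then, for every unit vector $\bx$,
\begin{subequations}
\begin{align}
\label{eq:growth}
\norm{\bv}^2&\le(1+\hat\delta^2)\norm{\bu}^2,\\
\label{eq:drift}
\abs{\bx^*(\bv-\bu)}&\le\hat\delta\sqrt{\norm{\bu}^2-\abs{\bx^*\bu}^2}.
\end{align}
\end{subequations}
\end{lemma}

\begin{IEEEproof}
By construction, $\bu^*\bv=\norm{\bu}^2$ and $z\A^{-1}\bv=\bu$. Hence
\begin{equation}
c(\A)c(\A^{-1})\le\abs{z}\,\frac{\abs{\bv^*\A^{-1}\bv}}{\norm{\bv}^2}
=\frac{\norm{\bu}^2}{\norm{\bv}^2},
\end{equation}
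which gives~\eqref{eq:growth}. Also, $\bv-\bu$ is orthogonal to $\bu$, so
\begin{equation}
\label{eq:increment}
\norm{\bv-\bu}^2=\norm{\bv}^2-\norm{\bu}^2\le\hat\delta^2\norm{\bu}^2.
\end{equation}
Only the component of $\bx$ orthogonal to $\bu$ contributes to $\bx^*(\bv-\bu)$. Its squared length is $1-\abs{\bx^*\bu}^2/\norm{\bu}^2$, and the Cauchy--Schwarz inequality gives~\eqref{eq:drift}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:main}}
\label{ap:main}

Fix a unit vector $\bx$. Starting from $\bu_0=\bx$, define
\begin{equation}
z_k=\frac{\bu_{k-1}^*\A_k\bu_{k-1}}{\norm{\bu_{k-1}}^2}\in\W(\A_k),
\qquad \bu_k=\frac{\A_k\bu_{k-1}}{z_k}.
\end{equation}
All of these are nonzero by sectoriality, and
\begin{equation}
\label{eq:factorization}
\bx^*\B\bx=z_1\cdots z_N\,(\bx^*\bu_N).
\end{equation}
By~\eqref{eq:growth}, $\norm{\bu_k}\le\abs{p_k}$. By~\eqref{eq:angle}, $\re p_k>0$ and $\im p_k\ge0$. We claim that
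\begin{equation}
\label{eq:claim}
\abs{\bx^*\bu_k-1}\le1-\re p_k,\qquad k=0,\dots,N.
\end{equation}
Both sides vanish for $k=0$. If~\eqref{eq:claim} holds for some $k<N$, then $\abs{\bx^*\bu_k}\ge\re p_k>0$, and~\eqref{eq:drift} yields
\begin{align}
\abs{\bx^*(\bu_{k+1}-\bu_k)}
&\le\hat\delta_{k+1}\sqrt{\abs{p_k}^2-(\re p_k)^2}\notag\\
&=\hat\delta_{k+1}\im p_k\notag\\
&=\re p_k-\re p_{k+1}.
\end{align}
Adding this to~\eqref{eq:claim} proves the claim for $k+1$.

At $k=N$ we obtain $0\le\rho<1$ and $\bx^*\bu_N\in\mathcal{K}_\rho$, so~\eqref{eq:factorization} proves~\eqref{eq:inclusion}. Points of $\mathcal{K}_\rho$ have modulus in $[1-\rho,1+\rho]$ and argument in $\arc[-\arcsin\rho,\arcsin\rho]$. Thus $\B$ is sectorial and~\eqref{eq:bounds} holds with $\rho$ in place of $d$.

Finally, $\delta(\A_k^{-1})=\delta(\A_k)$, and neither~\eqref{eq:angle} nor $\rho$ depends on the order of the factors. The result therefore applies to $\B^{-1}=\A_1^{-1}\cdots\A_N^{-1}$ as well.

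\section{Proof of Proposition~\ref{pr:comparison}}
\label{ap:comparison}

Writing~\eqref{eq:p} in real coordinates, we have
\begin{equation}
\re p_k=(\R_k\cdots\R_1)_{11},\qquad
\R_i=\begin{bmatrix}1&-\hat\delta_i\\ \hat\delta_i&1\end{bmatrix}.
\end{equation}
The entries of $\R_i-\I$ are bounded in modulus by the corresponding entries of the nonnegative matrix $\D_i-\I$. Expand $\R_k\cdots\R_1-\I$ and $\D_N\cdots\D_1-\I$ into products of these differences. Termwise comparison gives
\begin{equation}
\abs{\re p_k-1}\le d,\qquad k=1,\dots,N.
\end{equation}
In particular, $\rho\le d$. If $d<1$, then $\re p_k>0$ for every $k$. This forces~\eqref{eq:angle}: the first partial sum in~\eqref{eq:angle} to reach $\pi/2$ would lie in $[\pi/2,\pi)$, and the corresponding $p_k$ would have $\re p_k\le0$.

\end{document}
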